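# A Short Proof of a Corrected Capture Bound against Periodically Arriving Intruders

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the target-defense model of Pourghorban and Maity, in which one defender guards a disc against slower intruders that arrive periodically at independent uniform bearings. Their main result is a lower bound on the capture fraction of the *Earliest Breach* strategy, for a defender that waits for the next arrival after each capture. The bound leaves out this wait, and we show that it is false as printed. Under their parametric assumption, and given an upper bound on the delay between selecting and engaging an intruder, we prove their formula for every period once the pursuit time is rounded up to whole periods. The corrected bound holds almost surely and is an equality for long periods. The proof uses only the triangle inequality and the law of large numbers, after observing that the strategy needs to examine each intruder just once.

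**Index Terms:** Target defense, pursuit-evasion, capture fraction, regeneration.

## I. Introduction

This paper concerns a single defender protecting a circular target from a stream of intruders. Problems of this kind combine pursuit-evasion games [1] with dynamic vehicle routing.

Smith, Bopardikar and Bullo [2] bounded the capture fraction for Poisson arrivals that move toward a line segment, and Bajaj and Bopardikar [3] did so for radial motion toward a circle. In these works the intruders do not react to the defender. Pourghorban, Dorothy, Shishika, Von Moll and Maity [4] treated intruders that sense and evade the defender, but appear one at a time.

Our subject is the periodic version studied by Pourghorban and Maity [5]. Their main result [5, Lemmas 2 and 3] asserts that the *Earliest Breach* strategy has capture fraction at least

$$c_\infty=\frac{T(1-\nu)}{\rho_A+(1-\nu)\tau_{\rm avg}}. \tag{1}$$

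Here $T$ is the period, $\nu$ and $\rho_A$ are the intruders' speed and sensing radius, and $\tau_{\rm avg}$ is given in (8) below. Their argument applies Jensen's inequality to a recursion for the capture times. The estimate involving $\tau_{\rm avg}$ is only sketched. It draws on trigonometric capturability results stated without proof in [4], and it treats the intruders present after a capture as independent and uniform without justification. We know of no other proof.

**The bound (1) is false as printed, so it cannot be proved in that form.** The analysis in [5] makes the defender wait for an arrival after each capture, but does not count that time.

The contributions of this paper are the following, all within the model of [5] and under its parametric assumption.

1. For the waiting defender and every $T>0$, we prove (1) almost surely with $\tau_{\rm avg}$ replaced by $\tau_{\rm avg}+w$, where $w\in[0,T)$ is an explicit rounding term. The engagement time in $\tau_{\rm avg}$ may be any valid bound on the engagement delay, and we supply one.
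2. The proof includes the estimate sketched in [5]. It needs no formula for capturable angles and no optimization over the engagement surface.
3. We show that the corrected bound is attained for long periods. We also give an example with $c_\infty>4/5$ and capture fraction at most $3/4$, whether or not the defender waits.

Several ingredients come from earlier work. The closest is the Greedy Path analysis in [2, Sec. IV-C], which notes that serving the oldest reachable demand leaves the vehicle's position independent of the other outstanding demands. Independent cycles and the strong law are used for sequential arrivals in [4]. The capture-to-capture recursion and the chase bound $\rho_A/(1-\nu)$ are from [5]. What we add is that the index of the next captured intruder, counted from the end of the wait, forms an exactly i.i.d. sequence.

Sections II–IV describe the model, its geometry and the strategy. Section V proves the bound, Section VI gives the counterexample, and Section VII concludes.

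*Notation:* Vectors are bold, $\hat{\mathbf u}(\theta)=[\cos\theta,\ \sin\theta]^\intercal$, and $x^\pm=\max\{\pm x,0\}$.

## II. Preliminaries

### A. Problem Formulation

The target is the disc of radius $r_T>0$ about the origin. The defender starts at the origin and has maximum speed $1$. Intruder $j=0,1,2,\dots$ appears at time $jT$ at $(r_T+\rho_T)\hat{\mathbf u}(\theta_j)$, where the bearings $\theta_j$ are independent and uniform. It moves radially inward at speed $\nu\in(0,1)$ unless the defender selects and engages it.

The *age* of an intruder is the time since it appeared. An unengaged intruder breaches the target at age $L=\rho_T/\nu$. If its direction is $\mathbf e=\hat{\mathbf u}(\theta_j)$, its position at age $s\le L$ is

$$\mathbf a(s)=\big(r_T+\nu(L-s)\big)\mathbf e .$$

With $N(t)$ the number of captures up to time $t$, the capture fraction is

$$J=\liminf_{t\to\infty}\frac{N(t)}{\lfloor t/T\rfloor}.$$

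### B. Parametric Assumption

Let $\rho_A>0$ and put

$$\gamma=\frac{\nu}{1-\nu^2},\qquad \beta=\nu\gamma,\qquad \delta=\frac{\rho_A}{1+\nu},\qquad \Delta=\frac{\rho_A}{1-\nu}.$$

Then $(\gamma-\beta)\rho_A=\nu\delta$, $(\gamma+\beta)\rho_A=\nu\Delta$ and $\Delta-\delta=2\gamma\rho_A$. As in [5], we assume

$$(1+2\gamma)\rho_A\le\rho_T,\qquad \nu r_T\le\rho_T. \tag{2}$$

We use only the consequences $L\ge\Delta+\delta$ and $L\ge r_T$.

### C. Apollonius Circle

An intruder at $\mathbf a$ reaches $\mathbf z$ no later than a defender at $\mathbf x$ exactly when $\|\mathbf z-\mathbf a\|\le\nu\|\mathbf z-\mathbf x\|$. Completing the square shows that these points form a disc with center $\mathbf c=\mathbf a+\beta(\mathbf a-\mathbf x)$ and radius $\gamma\|\mathbf a-\mathbf x\|$. We call it the *Apollonius disc*.

## III. Game Phases

### A. Partial Information Phase

An *engagement point* of an intruder is a pair $(\sigma,\mathbf x)$, consisting of an age $\sigma\in[0,L]$ and a defender position, such that

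$$\|\mathbf x-\mathbf a(\sigma)\|=\rho_A,\qquad \|\mathbf c\|=r_T+\gamma\rho_A .$$

Thus the Apollonius disc touches the target from outside. These pairs form the *engagement surface* of [4], [5].

An intruder of age $s$ is *capturable* from $\mathbf d$ if one of its engagement points satisfies

$$\|\mathbf x-\mathbf d\|\le\sigma-s. \tag{3}$$

This is the reachability constraint in [5, Eq. (9)].

### B. Full Information Phase

We adopt the standing convention of [5, Remark 4]. After engagement, both agents run straight to the point $\mathbf x_p$ of the Apollonius disc farthest from the origin, and capture occurs there. Every capture therefore lies on the *capture circle*, of radius $r_c=r_T+2\gamma\rho_A$.

The next lemma contains all the geometry we need.

**Lemma 1.** Assume (2).

- (a) Engagement occurs at age at most $L-\delta$, the chase lasts between $\delta$ and $\Delta$, and the age at capture lies in $[L-2\gamma\rho_A,\ L+2\gamma\rho_A]$.
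- (b) If an intruder of age $s$ and direction $\mathbf e$ is capturable from $\mathbf d$, then $\|\mathbf d-r_T\mathbf e\|\le L-s$.
- (c) Every intruder of age $0$ is capturable from $\mathbf d$ if $\|\mathbf d\|\le\min\{r_c,\ L-r_T\}$. △

*Proof.* (a) At engagement, $\|\mathbf a-\mathbf c\|=\beta\rho_A$. Hence both $\|\mathbf a\|-r_T$ and $\|\mathbf x_p-\mathbf a\|$ are within $\beta\rho_A$ of $\gamma\rho_A$. Dividing by $\nu$, both $L-\sigma$ and the chase time lie in $[\delta,\Delta]$. The age at capture is $\sigma$ plus the chase time, so it is within $\Delta-\delta$ of $L$.

(b) The target point $r_T\mathbf e$ is not interior to the Apollonius disc, so $\|\mathbf x-r_T\mathbf e\|\le\|\mathbf a(\sigma)-r_T\mathbf e\|/\nu=L-\sigma$. Add (3).

(c) Take $\sigma=L-\delta$ and $\mathbf x=(r_T-\delta)\mathbf e$. Then $\mathbf a(\sigma)-\mathbf x=\rho_A\mathbf e$ and $\mathbf c=(r_T+\gamma\rho_A)\mathbf e$, so this is an engagement point. It is reachable because

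$$\|\mathbf d\|+r_T-\delta\le L-\delta,\qquad \|\mathbf d\|-r_T+\delta\le\Delta\le L-\delta ,$$

which together give $\|\mathbf d\|+\|\mathbf x\|\le\sigma$. ∎

## IV. Defender Strategy

We use the *Earliest Breach* strategy in the form analyzed in [5, Sec. V]. Whenever the defender is free at a multiple of $T$, it performs a *check*:

- If some intruder present is capturable, the defender selects the oldest such intruder, engages it and captures it. It then waits in place until the first multiple of $T$ at or after the capture.
- Otherwise, the defender moves toward the origin at unit speed for one period, stopping if it gets there.

In [5] the defender uses the earliest reachable engagement point. Our proof allows any measurable choice satisfying (3) that does not depend on intruders arriving after the selected one.

Fix a number $t^*\le L-\delta$ that bounds the delay from selection to engagement for every selection after the first. By Lemma 1(a), $t^*=L-\delta$ is always valid.

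## V. Performance Guarantee on the Earliest Breach Strategy

For each integer $i$, let $p_i$ be the probability that an intruder with uniform bearing is capturable when

$$\text{its age is } i^-T \quad\text{and the defender is at radius } (r_c-i^+T)^+ . \tag{4}$$

By rotational symmetry, the defender's bearing is irrelevant. The indices $i\le0$ correspond to the orbits of [5], whose $q_i$ is our $p_{1-i}$. The indices $i\ge1$ describe the retreat toward the origin.

If $\|\mathbf d\|=r_c$, then $\|\mathbf d-r_T\mathbf e\|>2\gamma\rho_A$ for all directions $\mathbf e$ but one. Since $L>2\gamma\rho_A$, Lemma 1(b) gives

$$p_i=0\qquad\text{if } -iT\ge L-2\gamma\rho_A . \tag{5}$$

Lemma 1(c) gives

$$p_i=1\qquad\text{if } i\ge\ell^+,\qquad\text{where } \ell=\Big\lceil\frac{2r_T+2\gamma\rho_A-L}{T}\Big\rceil . \tag{6}$$

Hence there is a bounded integer random variable $X$ with

$$\mathbb P(X>j)=\prod_{i\le j}(1-p_i),\qquad j\in\mathbb Z. \tag{7}$$

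Put $k=\lceil L/T\rceil$ and $p_\Omega=1-\prod_{i=1}^k(1-p_{1-i})=\mathbb P(X\le0)$. The constant of [5, Lemma 3] is then

$$\tau_{\rm avg}=p_\Omega t^*+(1-p_\Omega)\sum_{j=1}^{\ell}\prod_{i=1}^{j-1}(1-p_i)\,p_j\,(t^*+jT)=t^*+T\,\mathbb E[X^+]. \tag{8}$$

Finally, the rounding term is

$$w=T\Big\lceil\frac{t^*+\Delta}{T}\Big\rceil-(t^*+\Delta)\in[0,T).$$

**Remark 1.** Two conventions in (8) need comment. First, [5] evaluates the $p_i$ by dividing the half-width of an arc by $2\pi$. We use the actual probabilities, as in [4, Eq. (10)], so that the weights in (8) sum to one. Second, [5] introduces $t^*$ as the maximizer of an angle that depends on the defender's radius, and then uses it as a uniform bound on the delay. We define $t^*$ by the latter property and do not claim that a particular maximizer has it. The counterexample in Section VI holds under either reading of both conventions. △

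**Theorem 1.** Assume (2), let $T>0$, and let the strategy and $t^*$ be as in Section IV.

- (a) After each capture, the time from the first check to the next engagement has mean at most $\tau_{\rm avg}$.
- (b) Almost surely,

$$J\ \ge\ \frac{T(1-\nu)}{\rho_A+(1-\nu)(\tau_{\rm avg}+w)}, \tag{9}$$

with equality if $T\ge L+2\gamma\rho_A$. △

*Proof.* Let $m_n$ be the index of the $n$-th captured intruder, let $D_nT$ be the time of the first check following that capture, and put

$$X_n=m_{n+1}-D_n .$$

By Lemma 2 below, the $X_n$ are independent copies of $X$.

Intruder $m_{n+1}$ is selected at time $(D_n+X_n^+)T$ and engaged at most $t^*$ later. With (8), this proves (a).

The chase adds at most $\Delta$, so

$$D_{n+1}-D_n\le X_n^++\Big\lceil\frac{t^*+\Delta}{T}\Big\rceil. \tag{10}$$

The right side has mean $\mu=(\Delta+\tau_{\rm avg}+w)/T$, so the strong law of large numbers gives $\limsup D_n/n\le\mu$ almost surely. Since $N$ is nondecreasing and $N(D_nT)=n$, we have $J=\liminf n/D_n\ge1/\mu$. This is (9).

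If $T\ge L+2\gamma\rho_A$, then $D_n=m_n+1$ by Lemma 1(a), and $t^*+\Delta\le T$. Thus $X_n\ge0$ and (10) is an equality, so $J=1/\mu$. ∎

**Remark 2.** The same sequence gives three further statements.

- *Finite horizon.* By (10), Lemma 1(a) and Jensen's inequality,
$$\mathbb E\Big[\frac n{D_n}\Big]\ge \frac{n}{\lceil (L+2\gamma\rho_A)/T\rceil+(n-1)\mu}.$$
- *What (1) measures.* If the waits are deleted from the clock, the time between captures $n$ and $n+1$ is at most $TX_n^++t^*+\Delta$, whose mean is $T/c_\infty$. On that clock, the defender almost surely makes at least $c_\infty$ captures per period in the long run.
- *Cases in which (1) itself holds.* One is $w=0$. For another, Lemma 1(a) gives $D_{n+1}-D_n\le X_n+\lceil(L+2\gamma\rho_A)/T\rceil$. Using this in place of (10), we get $J\ge c_\infty$ almost surely whenever $\mathbb E[X^-]\ge\lceil(L+2\gamma\rho_A)/T\rceil-(t^*+\Delta)/T$. △

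It remains to establish the selection times and the law of the $X_n$.

**Lemma 2.** Under the assumptions of Theorem 1, there are almost surely infinitely many captures. Intruder $m_{n+1}$ is selected at time $\max\{m_{n+1},D_n\}T$, and $X_1,X_2,\dots$ are independent with law (7). △

*Proof.* An unselected intruder that is not capturable never becomes capturable. Indeed, as time passes, the right side of (3) decreases at rate $1$ and the left side at rate at most $1$.

The strategy therefore amounts to testing intruders $0,1,2,\dots$ in order, *once each*, and capturing those that pass. After the $n$-th capture, the intruders $j=m_n+1,m_n+2,\dots$ are tested at times $\max\{j,D_n\}T$ until one passes. By induction on $j$, the time of test $j$ and the defender's position at that time are functions of $\theta_0,\dots,\theta_{j-1}$. In particular, they are independent of $\theta_j$.

Lemma 1(c) gives $m_1=0$. Suppose $m_n$ is finite, and condition on $m_n=m$ and on $\theta_0,\dots,\theta_m$. These bearings determine the event $\{m_n=m\}$, as well as $D_n$ and $X_1,\dots,X_{n-1}$. The later bearings remain independent and uniform.

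If the tests after test $m$ all fail until intruder $D_n+i$ is reached, that intruder is tested in exactly the situation (4), and it passes with probability $p_i$. Hence

$$\mathbb P\big(X_n>j\ \big|\ m_n=m,\ \theta_0,\dots,\theta_m\big)=\prod_{m-D_n<i\le j}(1-p_i).$$

The factors of (7) that are missing here have $-iT\ge(D_n-m)T$. The last quantity is at least the age of intruder $m$ at its capture, hence at least $L-2\gamma\rho_A$. By (5), every missing factor equals $1$.

So the conditional law of $X_n$ is (7), whatever the past. In particular, $m_{n+1}$ is almost surely finite, and the lemma follows by induction. ∎

## VI. A Counterexample to the Uncorrected Bound

Take

$$\nu=\tfrac12,\qquad \rho_A=3,\qquad r_T=100,\qquad \rho_T=102,\qquad T=168 .$$

Then (2) holds, and $L=204$, $\delta=2$, $\Delta=6$, $r_c=104$ and $\ell=0$. The sum in (8) is empty. Every engagement age is at most $202$, so $\tau_{\rm avg}\le t^*\le202$ under either reading in Remark 1. Thus

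$$c_\infty\ge\frac{168}{208}>\frac45 .$$

Intruder $m_n$ is captured at age at least $200$, when intruder $m_n+1$ has age at least $32$. By Lemma 1(b), the latter is capturable only if its breach point $r_T\mathbf e$ is within $172$ of the defender.

Let $E_n$ be the event that the angle between its bearing and that of the $n$-th capture point is at least $2\pi/3$. On $E_n$, the squared distance from the defender to the breach point is at least

$$104^2+100^2+104\cdot100=31216>172^2,$$

so intruder $m_n+1$ is never captured. Therefore $m_{n+1}-m_n\ge1+\mathbf 1_{E_n}$.

Given $m_n$ and $\theta_0,\dots,\theta_{m_n}$, the events $E_1,\dots,E_{n-1}$ are determined and $E_n$ has probability $1/3$. The $E_n$ are thus independent, and $\liminf m_n/n\ge4/3$ almost surely. The $n$-th capture occurs after time $m_nT$, so

$$J\le\tfrac34<c_\infty\qquad\text{almost surely.}$$

The same argument applies to the strategy of [5, Sec. IV-B], which checks immediately after a capture instead of waiting. That strategy also tests each intruder once, in order, and only the test times change.

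## VII. Conclusions

The Earliest Breach strategy makes a single pass through the intruders. For the waiting defender under (2), this makes the offsets $X_n$ independent and identically distributed, and the strong law gives the bound of [5] with the pursuit time rounded up to whole periods. The rounding cannot be dropped in general, and the corrected bound is exact when $T\ge L+2\gamma\rho_A$.

We have not proved (9) for the defender that does not wait. The single pass persists there, but the test probabilities depend on the time of the preceding capture.
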